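\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\proj}{\mathbf{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tM}{\widetilde M}
\newcommand{\tR}{\widetilde R}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\Lip}{Lip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Low-temperature clustering in high dimension]{Low-Temperature Clustering in High-Dimensional Mean-Field Transformer Models}
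\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Lin, Polyanskiy and Rigollet proved that mean-field attention dynamics on $\Sp$ drive an $L^2$ density with nonzero mean to a point mass exponentially fast when the inverse temperature $\beta$ is small. For densities of bounded norm, their condition forces $\beta=O(d^{-3})$. We show that the admissible range grows with the dimension. If the initial density has $L^2$ norm at most $\exp(d^{1/5})$ and mean of length at least $d^{-3/5}$, then exponential clustering holds for all $|\beta|\le c\,d^{3/5}$. The exponent $3/5$ is optimal for this class.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

In a transformer \cite{Vas}, self-attention moves each token towards a weighted average of all tokens. In the continuous-depth model of \cite{GLPR}, tokens are points of the unit sphere and their distribution follows the \emph{mean-field attention dynamics}
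\begin{equation}\label{eq:mf}
\partial_t\mu_t+\dive(\mu_t\mathcal X_{\mu_t,\beta})=0,\qquad
\mathcal X_{\mu,\beta}(x)=\int_{\Sp}\proj_x[y]\,e^{\beta\ip xy}\ud\mu(y).
\end{equation}
Here $\proj_x[y]=y-\ip xy x$, the divergence is that of the sphere, and $\beta$ is the inverse temperature. The solution \emph{clusters} if it converges to a point mass.

Finitely many tokens cluster from almost every initial configuration, for every $\beta\ge0$ \cite{MTG,CRMB,GLPR,PRY}. Less is known when $\mu_0$ has a density $f_0$ with respect to the uniform probability measure $\sigma$. Put
\[
R_0=\Big|\int x\ud\mu_0(x)\Big|.
\]
For $\beta=0$, equation \eqref{eq:mf} is the Kuramoto model on the sphere, and a density clusters whenever $R_0>0$ \cite{FL}; see \cite{MP,CLP} for rates. Large values of $\beta$ have been studied in fixed dimension, on finite or metastable time windows \cite{GKPR,BPA,ABRR}.

The closest earlier result is due to Chen, Lin, Polyanskiy and Rigollet \cite[Theorems 2.5 and 3.4]{CLPR}. They prove exponential clustering when $f_0\in L^2$, $R_0>0$ and $|\beta|\le cR_0^6$, and they show on the circle that some restriction on $\beta$ is necessary. Their proof uses that the kernel is uniformly close to $1$. In high dimension their condition is severe, because a density of bounded $L^2$ norm has $R_0=O(d^{-1/2})$.

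In this work, we show that high dimension helps. Theorem~\ref{thm:main} gives exponential clustering in an explicit range of $\beta$ that depends only on $R_0$, $\|f_0\|_{L^2(\sigma)}$ and $d$. The range reaches order $d^{3/5}$, where the kernel varies by a factor $\exp(cd^{3/5})$ over the sphere. No genericity, symmetry or support assumption is made. Theorem~\ref{thm:sharp} shows that, for a scale of classes of initial data, this range is optimal up to a factor $\log^2d$.

We state both results in Section~\ref{sec:results}. Section~\ref{sec:general} extends the first to symmetric key--query matrices and reduces it to two tools, which are proved in Sections~\ref{sec:local}--\ref{sec:global}. The second result is proved in Section~\ref{sec:sharp}.

\section{Low-temperature clustering in attention dynamics}\label{sec:results}

We write $W_2$ for the quadratic Wasserstein distance on the sphere.

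\begin{theorem}\label{thm:main}
There are universal constants $c_0,C_0>0$ with the following property. Let $d\ge2$, and let $\mu_0$ have a density $f_0\in L^2(\sigma)$ with $R_0>0$. Let $h\in[1,d]$ satisfy $h\ge\min\{d,\log\|f_0\|_{L^2(\sigma)}\}$, and set
\begin{equation}\label{eq:beta0}
\beta_0=c_0\min\Big\{d^{3/5},\ \Big(\frac{d^2}h\Big)^{1/3},\ R_0\Big(\frac dh\Big)^{3/2},\ (R_0d^3)^{1/4}\Big\}.
\end{equation}
If $|\beta|\le\beta_0$, there are $x_\infty\in\Sp$ and $T_0<\infty$ such that the solution of \eqref{eq:mf} satisfies
\begin{equation}\label{eq:rate}
W_2(\mu_t,\delta_{x_\infty})\le\exp\Big(-\frac{e^{-|\beta|}}{32}(t-T_0)\Big),\qquad t\ge T_0.
\end{equation}
If moreover $h\le c_0d$, one may take $T_0=C_0e^{8|\beta|}\log(e/R_0)$.
\end{theorem}

The choice $h=d$ is always allowed and gives $\beta_0=c_0R_0$. Thus Theorem~\ref{thm:main} contains \cite[Theorem 2.5]{CLPR} in every dimension. Its substance lies in the case $h\ll d$. There, for bounded $\beta$, the waiting time is $O(\log(e/R_0))$, whereas the explicit time in \cite[Theorem 3.8]{CLPR} is polynomial in $d$ and $1/R_0$. Taking $h=d^{1/5}$ gives the following.

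\begin{corollary}\label{cor}
If $\|f_0\|_{L^2(\sigma)}\le\exp(d^{1/5})$ and $R_0\ge d^{-3/5}$, then \eqref{eq:rate} holds for all $|\beta|\le c_0d^{3/5}$.
\end{corollary}

\begin{example}
The density $f_0=1+\frac12\operatorname{sign}(x_1)$ has $R_0\asymp d^{-1/2}$. The condition of \cite{CLPR} reads $|\beta|\lesssim d^{-3}$, and ours reads $|\beta|\lesssim d^{3/5}$. For large $d$ this includes $\beta=\sqrt d$, the value produced by the scaling of \cite{Vas} for tokens of norm $\sqrt d$ with identity keys and queries.
\end{example}

We now turn to optimality. For $d^{1/5}\le h\le d$, let $\mathcal F_{d,h}$ be the set of probability densities with $\|f_0\|_{L^2(\sigma)}\le e^h$ and $R_0\ge\frac1{200}\sqrt{h/d}$. By Lemma~\ref{lem:conc} below, this is the largest order of $R_0$ that the norm allows. Put
\[
\beta_*(d,h)=\min\{(d^2/h)^{1/3},\,d/h\}.
\]
By Theorem~\ref{thm:main}, every $f_0\in\mathcal F_{d,h}$ clusters when $|\beta|\le c_0\beta_*/200$.

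\begin{theorem}\label{thm:sharp}
There are universal constants $C_1,d_0$ such that the following holds for $d\ge d_0$ and $d^{1/5}\le h\le d$. For $\beta=C_1\beta_*(d,h)\log^2d$, there is a bounded density in $\mathcal F_{d,h}$ from which \eqref{eq:mf} does not cluster.
\end{theorem}

Since $\beta_*(d,d^{1/5})=d^{3/5}$, the exponent in Corollary~\ref{cor} cannot be increased. We do not determine the threshold for $h<d^{1/5}$, and we do not claim that \eqref{eq:beta0} is optimal for small $R_0$.

The difficulty in Theorem~\ref{thm:main} can be described informally. Most pairs of tokens are nearly orthogonal, so the bulk follows a time-changed Kuramoto flow until its mean has length about $\beta^{-1/2}$. However, a group of mass larger than $e^{-2\beta}$ can hold itself together at the antipode of the main cluster. We must therefore control exponentially rare tokens. When $\beta\gg\sqrt d$, these are not perturbative. Some run far ahead of the bulk, while others are still in the wrong hemisphere when the Kuramoto approximation ends. We control the first kind by a minimum principle and the second by a moment inequality that is independent of the size of the kernel (Lemma~\ref{lem:moment}).

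\section{Clustering for symmetric key--query matrices}\label{sec:general}

Let $A$ be a symmetric matrix with operator norm at most $\beta$, and let $k(x,y)=e^{\ip{Ax}y}$. We consider
\begin{equation}\label{eq:gen}
\partial_t\mu_t+\dive(\mu_t\cY_t)=0,\qquad \cY_t(x)=\int k(x,y)\proj_x[y]\ud\mu_t(y).
\end{equation}
This is the model of \cite[Section 3.2]{CLPR} with the exponential nonlinearity. Theorem~\ref{thm:main} is the case $A=\pm\beta I_d$ of the next statement.

\begin{theorem}\label{thm:general}
If $0\le\beta\le\beta_0$, the conclusions of Theorem~\ref{thm:main} hold for \eqref{eq:gen}.
\end{theorem}

\subsection{Main tools}

Let $X_t$ be the flow of $\cY_t$, so that $\mu_t=(X_t)_\#\mu_0$ and $|\dot X_t|\le e^\beta$. We call the initial position of a token its \emph{label}. The symbols $\PP$, $\E$ and $\|\cdot\|_j$ refer to a label with law $\mu_0$. A prime denotes evaluation at an independent label, $\E'$ integrates over that label, and $\E'[\,\cdot\,;S]$ restricts it to a set $S$. Inside expectations we abbreviate $k=k(X_t,X_t')$ and $G=\ip{X_t}{X_t'}$. Put
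\[
M_t=\E X_t,\qquad R_t=|M_t|,\qquad U_t=M_t/R_t,\qquad V_t=1-R_t^2=\E\E'(1-G).
\]
The symmetry of $k$ and a direct computation give
\begin{align}
\dot M_t&=\E\E'[k(1-G)X_t],\label{eq:M}\\
\dive\cY_t(x)&=\int k(x,y)\big(\ip{Ay}{\proj_x[y]}-(d-1)\ip xy\big)\ud\mu_t(y).\label{eq:div}
\end{align}

The first tool says that it suffices to make the variance $V_t$ small once.

\begin{theorem}\label{thm:local}
Let $\beta\le(d-1)/16$ and $f_0\in L^2(\sigma)$. If $V_T\le10^{-6}e^{-4\beta}$ for some $T$, then \eqref{eq:rate} holds with $T_0=Ce^{2\beta}(1+T+d^{-1}\log\|f_0\|_{L^2(\sigma)})$, where $C$ is universal.
\end{theorem}

The second tool is the core of the paper.

\begin{theorem}\label{thm:global}
There are universal $\eta\in(0,\frac12)$ and $C$ with the following property. Let $\beta>0$, $h\ge1$ and $\|f_0\|_{L^2(\sigma)}\le e^h$. Set
\[
b=1+\beta,\qquad s=\sqrt{h/d}+\beta/d,\qquad \rho=\sqrt{(h+\beta)/d},
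\]
and assume that
\begin{equation}\label{eq:hyp}
\rho\le\eta,\qquad bs\rho\le\eta,\qquad \beta s^3\le\eta R_0.
\end{equation}
Then $V_T\le10^{-6}e^{-4\beta}$ for some $T\le Ce^{6\beta}\log(e/R_0)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:general}}

We choose $c_0$ small in terms of $\eta$. In particular $c_0\le\eta^2/4$ and $\beta\le c_0d\le(d-1)/16$.

If $h>\eta^2d/4$, then $\beta\le8c_0\eta^{-3}R_0\le R_0/16$. Lemma~\ref{lem:small} below gives $V_t\to0$, and Theorem~\ref{thm:local} applies.

If $h\le\eta^2d/4$, then $\|f_0\|_{L^2(\sigma)}\le e^h$ and $s\rho\le2\rho^2\le\eta^2$. Lemma~\ref{lem:conc} gives $R_0\le3\sqrt{h/d}$, hence $\beta\le3c_0d/h$. By \eqref{eq:beta0},
\[
\beta s\rho\le\frac{\beta h}d+\frac{2\beta^{3/2}h^{1/2}}d+\frac{\beta^{5/2}}{d^{3/2}}\le6c_0,
\qquad
\beta s^3\le4\beta\Big(\frac hd\Big)^{3/2}+\frac{4\beta^4}{d^3}\le8c_0R_0.
\]
So \eqref{eq:hyp} holds, and Theorems~\ref{thm:global} and~\ref{thm:local} give the result with the stated $T_0$. If $\beta=0$, we apply Theorem~\ref{thm:global} with the upper bound $\min\{\beta_0,1\}$ for the norm of $A$. \qed

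\section{Near a point mass: Proof of Theorem~\ref{thm:local}}\label{sec:local}

This section adapts known ideas. The instability of the antipodal cap is used in \cite{MP,CLPR}. For $\beta=0$, a differential inequality similar to \eqref{eq:V} appears in \cite[Proposition 3.2]{CLP}. Let $f_t$ be the density of $\mu_t$, and put
\[
S_t^-=\{x:\ip x{U_t}\le-\tfrac12\},\qquad a_t=\mu_t(S_t^-),\qquad z=\ip{X_t}{U_t}.
\]

\begin{lemma}\label{lem:cap}
Suppose that, on an interval starting at $T$, we have $R_t>0$, $\ip{\cY_t}{U_t}>|\dot U_t|$ on $\partial S_t^-$, and $\dive\cY_t\ge\lambda$ on $S_t^-$. Then on this interval
\[
a_t\le\min\{a_T,\ \|f_T\|_{L^2(\sigma)}e^{-\lambda(t-T)/2}\}.
\]
\end{lemma}
\begin{proof}
No characteristic enters the moving cap. Consider those that lie in it at time $t$. Their positions at time $T$ form a subset of $S_T^-$, whose $\sigma$-measure is at most $e^{-\lambda(t-T)}$ by Liouville's formula. Now apply Cauchy--Schwarz.
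\end{proof}

\begin{lemma}\label{lem:small}
If $f_0\in L^2(\sigma)$, $R_0>0$ and $\beta\le R_0/16$, then $V_t\to0$.
\end{lemma}
\begin{proof}
Write $X_t=zU_t+X_\perp$ and $\Theta_t=\E(1-z^2)$. We have $\E X_\perp=0$, $|k-1|\le2\beta$ and
\[
\ip{\proj_{X_t}[X_t']}{U_t}=z'(1-z^2)-z\ip{X_\perp}{X_\perp'}.
\]
Therefore $\dot R_t\ge(R_t-4\beta)\Theta_t$. It follows that $R_t\ge R_0$ and that $\Theta_t$ is integrable. Since $\Theta_t$ is also Lipschitz, it tends to $0$. The bound $|\proj_{X_t}[X_t']|\le|X_\perp|+|X'_\perp|$ then gives $\dot M_t\to0$ and $\dot U_t\to0$.

On $\partial S_t^-$ we have $\ip{\cY_t}{U_t}\ge\frac34R_0-2\beta>0$. On $S_t^-$, \eqref{eq:div} gives $\dive\cY_t\ge(d-1)(R_0/2-2\beta)-2\beta\ge R_0/4$. So $a_t\to0$ by Lemma~\ref{lem:cap}, and $1-R_t\le2\Theta_t+2a_t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Work on the maximal interval starting at $T$ on which $V_t\le10^{-3}e^{-2\beta}$. By \eqref{eq:M}, $|\dot M_t|\le e^\beta V_t$, so $|\dot U_t|\le2e^\beta V_t$. Use $|y-U_t|\le\frac14+|y-U_t|^2$ and $\E|X_t-U_t|^2\le2V_t$ to obtain
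\begin{align*}
\ip{\cY_t}{U_t}&\ge\tfrac12e^{-\beta}-2e^\beta V_t>|\dot U_t|&&\text{on }\partial S_t^-,\\
\dive\cY_t&\ge(d-1)\big(\tfrac3{16}e^{-\beta}-2e^\beta V_t\big)\ge\tfrac18(d-1)e^{-\beta}&&\text{on }S_t^-.
\end{align*}
Thus Lemma~\ref{lem:cap} applies.

By \eqref{eq:M}, $\dot V_t=-R_t\,\E\E'[k(1-G)(z+z')]$. If $z+z'<\frac14$, then one of the two tokens lies in $S_t^-$, or else $z,z'<\frac34$. By Markov's inequality, this event has probability $P\le2a_t+16V_t^2$. Hence
\begin{equation}\label{eq:V}
\dot V_t\le-\tfrac14R_te^{-\beta}(V_t-2P)+4e^\beta P\le-\tfrac18e^{-\beta}V_t+9e^\beta a_t.
\end{equation}
As $a_t\le a_T\le V_T$, we get $V_t\le73e^{2\beta}V_T<10^{-4}e^{-2\beta}$. So the interval is $[T,\infty)$.

By \eqref{eq:div}, $\log\|f_T\|_{L^2(\sigma)}\le\log\|f_0\|_{L^2(\sigma)}+(d-1)e^\beta T$. Put
\[
T'=T+\frac{16e^\beta}{d-1}\log\|f_T\|_{L^2(\sigma)},\qquad E_t=\exp\big(-e^{-\beta}(t-T')/16\big).
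\]
For $t\ge T'$ we have $a_t\le E_t$, and \eqref{eq:V} gives $V_t\le Ce^{2\beta}E_t$. Since $|\dot M_t|\le e^\beta V_t$, the mean converges to a unit vector $x_\infty$, and
\[
W_2^2(\mu_t,\delta_{x_\infty})\le C(1-\ip{M_t}{x_\infty})\le C|M_t-x_\infty|\le Ce^{4\beta}E_t.
\]
This proves \eqref{eq:rate} with $T_0=T'+C(1+\beta)e^\beta$.
\end{proof}

\section{Preliminary estimates for the proof of Theorem~\ref{thm:global}}\label{sec:basic}

In this section and the next, we assume the hypotheses of Theorem~\ref{thm:global}. We first fix a large universal constant $K$, and then take $\eta$ small in terms of $K$. The letter $C$ denotes universal constants that are \emph{independent of $K$ and $\eta$}. Define
\[
r=\frac1{K^2\sqrt b},\quad \ell=Kr+K^2\rho,\quad \tau=\frac{dr^2}{K^2},\quad \gamma=e^{-d\ell^2/K^3},\quad q=K^4b\ell,\quad\delta=d^{-2}.
\]
We will follow the bulk until its mean has length $r$, with an exceptional set of mass $e^{-\tau}$. Only sets of the much smaller mass $O(\gamma)$ will be discarded.

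From \eqref{eq:hyp} we get $d\ge\eta^{-2}$, $s\le2\rho$, $bs^2\le2\eta$ and $\beta\le d^{3/5}$. Also $ds\ge b$ and $ds^2\ge h\ge1$. Consequently,
\begin{equation}\label{eq:par}
\begin{gathered}
K^2s\le r\le\ell/K,\qquad \ell\le2/K,\qquad bs\ell\le K^{-12},\\
\max\{h,b\ell\}\le ds\ell\le K^{-6}\tau,\qquad \log d\le K^{-6}\tau,\\
\gamma\le e^{-K(\tau+h+\beta)},\qquad K/r\le q\le\tau/K^2,\qquad \gamma^{1/q}\le1/d\le r/K.
\end{gathered}
\end{equation}
For the first line, use $s/r=K^2\sqrt{bs^2}$ and $bs\ell=K^{-1}\sqrt{bs^2}+K^2bs\rho$. For the second, use $\tau=K^{-6}d/b$. For the third, use $\ell^2\ge K^2r^2+K^4\rho^2$ and $d\ell/b\ge d^{1/10}/(3K)$. We use \eqref{eq:par} freely below.

We recall the concentration inequality on the sphere \cite[Section 2.3]{Led}: if $d\ge3$ and $g$ is $1$-Lipschitz with $\int g\ud\sigma=0$, then $\int e^{\lambda g}\ud\sigma\le e^{\lambda^2/(2(d-2))}$ for all real $\lambda$. The next lemma needs only $d\ge4$, $h\ge1$ and $\|f_0\|_{L^2(\sigma)}\le e^h$.

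\begin{lemma}\label{lem:conc}
We have $R_0\le3\sqrt{h/d}$. If $g$ is $1$-Lipschitz and $\E g=0$, then $\E e^{\lambda g}\le e^{2h+4\lambda^2/d}$ for all real $\lambda$. Moreover, for $a>0$, $j\ge1$ and $0\le\lambda\le8ds$,
\[
\PP(|g|>a)\le2e^{2h-da^2/16},\qquad \|g\|_j\le C\sqrt{(h+j)/d},\qquad \E e^{\lambda|g|}\le e^{C\lambda s}.
\]
\end{lemma}
\begin{proof}
For any $1$-Lipschitz $g$, put $\bar g=\int g\ud\sigma$. Cauchy--Schwarz gives $\E e^{\lambda(g-\bar g)}\le e^{h+2\lambda^2/d}$. By Jensen's inequality, $|\lambda|\,|\E g-\bar g|\le h+2\lambda^2/d$. For linear $g$ this bounds $R_0$. The two inequalities together give the bound on $\E e^{\lambda g}$, and the tail and moment bounds follow. The last bound is immediate for $\lambda=8ds$, and follows for smaller $\lambda$ by Jensen's inequality.
\end{proof}

In particular,
\begin{equation}\label{eq:k0}
\E e^{2|\ip{AX_0}y|}\le e^{C\beta s}\qquad\text{for all }y\in\Sp.
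\end{equation}
Put $T_*=\infty$ if $\beta\le1$, and $T_*=de^{6\beta}$ otherwise.

\begin{lemma}\label{lem:typical}
There is a set $\cT$ of labels with $\PP(\cT^c)\le\gamma$ such that
\[
\E'\,k(y,X_t')^{\pm2}\le Ce^{C\beta\ell}
\]
whenever $x\in\cT$, $y\in\Sp$, $|y-x|\le2\ell$ and $t\le T_*$.
\end{lemma}
\begin{proof}
For $\beta\le1$, take $\cT=\Sp$. Otherwise let $H_t(x)=\log\E'e^{2|\ip{Ax}{X_t'}|}$. This function is $2\beta$-Lipschitz in $x$ and $2\beta e^\beta$-Lipschitz in $t$. By \eqref{eq:k0} and Jensen's inequality, $\E H_t\le C\beta s$. Take a grid of mesh $\ell e^{-\beta}$ in $[0,T_*]$; it has at most $d^2e^{7\beta}$ points. Let $\cT$ be the set where $H_t\le\E H_t+2\beta\ell$ at all grid times. By Lemma~\ref{lem:conc}, $\PP(\cT^c)\le2d^2e^{7\beta+2h-d\ell^2/16}\le\gamma$. The Lipschitz bounds give $H_t(y)\le C\beta\ell$ for the stated $y$ and $t$.
\end{proof}

The next lemma is a version, with an error term, of the invariance of caps in a hemisphere \cite[Lemma 6.4]{GLPR}.

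\begin{lemma}\label{lem:min}
Let $\chi_t(x)$ be Lipschitz in $t\in[t',t'']$, uniformly in $x$. Suppose that some labels enter at label-dependent times, with $\chi\ge\chi_*>0$ at entrance. Let $\mathcal O_t$ be the set that has entered by time $t$. Assume that
\[
\dot\chi_t\ge\E'[\kappa_t(\chi_t'-\chi_t);\mathcal O_t]-J_t\qquad\text{on }\mathcal O_t\cap\{0\le\chi_t\le\chi_*\},
\]
where $\kappa_t(x,x')$ and $J_t$ are bounded and nonnegative, and $\int_{t'}^{t''}J<\chi_*$. Then $\chi_t\ge\chi_*-\int_{t'}^tJ$ on $\mathcal O_t$.
\end{lemma}
\begin{proof}
Let $D_t=(\chi_*-\int_{t'}^tJ-\chi_t)_+$ on $\mathcal O_t$, and $D_t=0$ elsewhere. Its supremum $D_t^*$ is continuous and vanishes at $t'$. While $D_t^*<\chi_*-\int_{t'}^{t''}J$, the hypothesis gives $\dot D_t\le\|\kappa\|_\infty D_t^*$ wherever $D_t>0$. By Gr\"onwall's lemma, $D^*_t=0$.
\end{proof}

For a set $\cG$ of labels, define a linear operator on bounded functions on $\cG$ by
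\begin{equation}\label{eq:L}
\cL_t\varphi=\E'[k(\varphi'-G\varphi);\cG].
\end{equation}
When $\cG=\Sp$, every coordinate of $X_t$ solves $\dot\varphi=\cL_t\varphi$. The following inequality is in the spirit of the general relative entropy method \cite{MMP}. The shift by $\frac12$ in its proof removes the need for a solution of the adjoint equation.

\begin{lemma}\label{lem:moment}
Let $\psi_t,p_t$ be bounded on $\cG$ and uniformly Lipschitz in $t\in[t',t'']$. Assume that $\dot\psi\le\cL_t\psi$, $\dot p\ge\cL_tp$ and $1\le p\le q/2$. Then
\[
\|(\psi_t/p_t)_+\|_{L^q(\cG)}\le3\,\|(\psi_{t'}/p_{t'})_+\|_{L^q(\cG)}.
\]
\end{lemma}
\begin{proof}
Let $Y=(\psi,p)$ and $\Phi(Y)=\psi_+^q\,(p-\frac12)^{1-q}$. On $\{p>\frac12\}$, the function $\Phi$ is convex, being a perspective of $\psi_+^q$. It is nondecreasing in $\psi$ and nonincreasing in $p$. Also
\[
\nabla\Phi(Y)\cdot Y=\Phi(Y)\,\frac{p-q/2}{p-1/2}\le0.
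\]
With both labels restricted to $\cG$, we therefore have
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\E\,\Phi(Y)
&\le\E\E'\big[k\,\nabla\Phi(Y)\cdot(Y'-Y)+k(1-G)\nabla\Phi(Y)\cdot Y\big]\\
&\le\E\E'\big[k\,(\Phi(Y')-\Phi(Y))\big]=0,
\end{align*}
by the symmetry of $k$. Finally, $\frac12(\psi_+/p)^q\le\Phi\le\frac q2\,2^q(\psi_+/p)^q$ and $2q^{1/q}\le3$.
\end{proof}

\section{Reaching a hemisphere: Proof of Theorem~\ref{thm:global}}\label{sec:global}

We first follow the bulk, then the tokens that run ahead of it, and finally those that lag behind.

\subsection{The mean grows exponentially}

A label $x$ \emph{escapes} at the first time when $|X_t(x)-x|=\ell$. Let $\cI_t$ be the set of labels that have not escaped by time $t$. Define
\begin{gather*}
\Lambda_t(\zeta)=\log\E[e^{\ip\zeta{X_t}};\cI_t],\qquad m_t(x)=(\nabla\Lambda_t)(Ax),\\
Z_t=\exp\E\Lambda_t(AX_0),\qquad g_t(x)=\Lambda_t(Ax)-\log Z_t.
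\end{gather*}
Then $\E g_t(X_0)=0$ and
\[
\cY_t(x)=Z_te^{g_t(x)}\proj_x[m_t(x)]+\cY_t^{\rm esc}(x),
\]
where $\cY_t^{\rm esc}$ is the contribution of the escaped labels.

Let $w_t$ be $e^{g_t}$ truncated to the interval $[e^{-1},e]$. The \emph{reference flow} $\tX_t$ is the flow of $Z_tw_t(x)\proj_x[m_t(x)]$, with $\tX_0=X_0$. Put $\tM_t=\E\tX_t$, $\tR_t=|\tM_t|$ and $\theta(t)=\int_0^tZ$. Let $\cB_t$ be the set of labels for which $|X-\tX|>\delta$ at some time in $[0,t]$.

\begin{lemma}\label{lem:bulk}
There are times $0<t_0<t_1\le Ce^\beta\log(1/R_0)$ with $\tR_{t_0}=Ks$ and $\tR_{t_1}=r$ such that the following hold, with $u=\tM_{t_1}/r$.
\begin{enumerate}
\item[(a)] For $t\le t_1$, we have $\Lip\tX_t\le2$, $|\tX_t-X_0|\le Cr$ and $\PP(\cB_t)\le e^{-\tau}$. Moreover $\PP(\cB_{t_0}\cup\cT^c)\le2\gamma$. If $\beta\le1$, no label escapes by time $t_1$.
\item[(b)] For $t\le t_1$, labels in $\cT\cap\cI_t$ satisfy $\int_0^t|\cY^{\rm esc}(X)|\le\delta/8$.
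\item[(c)] For $t\in[t_0,t_1]$ and all $x\in\Sp$, we have $|m_t(x)/\tR_t-u|\le C/K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t_1$ be the end of the maximal initial interval on which
\begin{equation}\label{eq:boot}
\tR_t\le r,\qquad\Lip\tX_t\le2,\qquad|\tX_t-X_0|\le Kr/2,\qquad\PP(\cB_t)\le e^{-\tau}.
\end{equation}
It is positive because $R_0\le3s<r$ and speeds are bounded. On this interval, $\cI_t^c\subseteq\cB_t$, and $|X_t-\tX_t|\le2\ell$ on $\cI_t$.

\emph{Step 1: the tilted laws.} For $|\xi|\le2ds$, Cauchy--Schwarz and Lemma~\ref{lem:conc} give
\[
\E[e^{\ip\xi{X_t-\tM_t}};\cI_t]\le e^{Cds^2}\big(e^{4ds\delta}+e^{8ds\ell-\tau}\big)^{1/2}\le e^{Cds^2}.
\]
Also $m_t(0)=\E[X_t\mid\cI_t]$ lies within $2\delta$ of $\tM_t$. By Jensen's inequality, $\Lambda_t(\zeta)\ge\ip\zeta{\tM_t}-1$ for $|\zeta|\le\beta$.

For such $\zeta$, let $\E_\zeta$ refer to the probability measure proportional to $e^{\ip\zeta{X_t}}1_{\cI_t}\mu_0$. Taking $\xi=\zeta\pm ds\,v$ with $|v|=1$ gives
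\[
\E_\zeta\exp\big(ds\,|\ip{X_t-\tM_t}v|\big)\le e^{Cds^2}.
\]
Since $ds^2\ge1$, it follows that $\E_\zeta\ip{X_t-\tM_t}v^2\le Cs^2$. The gradient and Hessian of $\Lambda_t$ are the mean and covariance of $X_t$ under $\E_\zeta$. Hence, on the unit ball,
\begin{equation}\label{eq:m}
\begin{gathered}
|m_t-\tM_t|\le Cs,\qquad\Lip m_t\le C\beta s^2,\qquad Z_t\ge e^{-1-\beta r},\\
\Lip g_t\le\Gamma_t:=\beta(\tR_t+Cs)\le2\beta r.
\end{gathered}
\end{equation}
In particular, $g_t$ changes by at most $\frac12$ over a distance $Kr$.

If $\beta\le1$, then $|g_t|\le4r$, so $w_t=e^{g_t}$. The two flows then agree until the first escape, and by \eqref{eq:boot} there is none. Thus $X=\tX$ and $m_t(0)=\tM_t$ in this case. For every $\beta$, we conclude that
\begin{equation}\label{eq:sbar}
|m_t-\tM_t|\le C\bar s,\qquad\text{where }\bar s=\min\{\beta,1\}\,s.
\end{equation}

To measure the truncation, let $\cE_t(x)=2e^{|g_t(x)|}1_{\{|g_t(x)|>1/2\}}$. For $\lambda\ge1$ we have $\cE_t\le Ce^{\lambda(|g_t|-1/2)}$. Lemma~\ref{lem:conc} with $\lambda=d/(16\Gamma_t^2)$ gives $\E\cE_t\le Ce^{2h-d/(64\Gamma_t^2)}$. Here $d/\Gamma_t^2\ge K^{10}\tau/4$. If $\tR_t\le Ks$, then also $1/\Gamma_t\ge K^{11}\ell/2$. So
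\begin{equation}\label{eq:trunc}
\E\cE_t\le e^{-2\tau},\qquad\text{and}\qquad\E\cE_t\le\gamma^2\ \text{ if }\tR_t\le Ks.
\end{equation}

\emph{Step 2: the mean.} We drop the time index. The symmetry of $k$ gives the identity
\[
\E[e^{g(X)}m(X);\cI]=\E[e^{g(X)}X;\cI].
\]
We claim that it implies
\begin{equation}\label{eq:sym}
\big|\E[w(\tX)m(\tX)]-\E[w(\tX)\tX]\big|\le C\beta\delta\le C\beta s^3.
\end{equation}
For $\beta\le1$ the left side vanishes, so let $\beta>1$. Outside $\cB\cup\{|g(X_0)|>\frac12\}$, we have $w(\tX)=e^{g(\tX)}$, and corresponding integrands differ by at most $C\beta\delta$. The excluded set has mass at most $2e^{-\tau}$. By Lemma~\ref{lem:conc},
\[
\E[e^{2g(X)};\cI]\le e^{2\beta\ell}\,\E e^{2g(X_0)}\le e^{C\beta\ell}.
\]
So that set contributes at most $Ce^{C\beta\ell-\tau/2}\le\delta$, which proves \eqref{eq:sym}.

Let $\omega(x)=w(x)(1-\ip{m(x)}x)$. By \eqref{eq:sym}, $\mathrm d\tM/\mathrm d\theta=\E[\omega(\tX)\tX]+O(\beta s^3)$. By \eqref{eq:m} and \eqref{eq:sbar}, $\frac13\le\omega\le3$ and $\Lip\omega\le C(b\tR+\beta s)$. Lemma~\ref{lem:conc} bounds the covariance of $\omega(\tX)$ and $\ip\tX v$ by $Cs^2\Lip\omega$ for every unit $v$. Therefore
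\begin{equation}\label{eq:growth}
\Big|\frac{\mathrm d\tM}{\mathrm d\theta}-\E[\omega(\tX)]\,\tM\Big|\le C(bs^2\tR+\beta s^3)\le C(bs^2\tR+\eta R_0).
\end{equation}
Since $bs^2\le2\eta$ and $\tR_0=R_0$, this gives $\mathrm d\tR/\mathrm d\theta\ge\tR/4$. Consequently,
\[
\theta\le4\log(r/R_0),\qquad\int\tR\ud\theta\le4r,\qquad\int(R_0/\tR)\ud\theta\le4.
\]
The lower bound on $Z$ now gives the bound on $t_1$. If $\beta>1$, then $R_0\ge s^3\ge d^{-3/2}$, so $\theta\le6\log d$ and $t_1\le T_*/2$.

\emph{Step 3: regularity of the reference flow.} By \eqref{eq:hyp} and $b=K^{-4}r^{-2}$,
\[
\frac{R_0}r\ge\frac{\min\{\beta,1\}\,(s/r)^3}{2K^4\eta}\ge\Big(\frac{\bar s}r\Big)^3.
\]
As $\bar s/r\le K^{-2}$, we get $\bar s\theta\le12\bar s\log(r/\bar s)\le r$. By \eqref{eq:sbar}, $\int\|m\|_\infty\ud\theta\le Cr$, and so $|\tX-X_0|\le Cr$.

The Lipschitz constant of $w\,\proj_x[m]$ is at most $C(\beta r\|m\|_\infty+\|m\|_\infty+\beta s^2)$. Since $\beta s^2\le br\bar s$, its integral in $\theta$ is at most $C(br^2+r)\le CK^{-2}$. Hence $\Lip\tX\le\frac32$.

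\emph{Step 4: comparison of the flows.} We may assume $\beta>1$. On $\cT\cap\cI_t$, Lemma~\ref{lem:typical} and Cauchy--Schwarz give
\[
|\cY^{\rm esc}_t(X_t)|\le Ce^{C\beta\ell-\tau/2}\le Z_te^{-\tau/4}.
\]
Together with $\theta\le6\log d$, this proves (b). For $x\notin\cB_t$ we have $|X_t(x)-x|\le Kr$, hence $|e^{g_t}-w_t|(X_t(x))\le\cE_t(x)$.

By Gr\"onwall's lemma and Step 3, a label in $\cT$ with $\int\cE\ud\theta\le\delta/8$ therefore keeps $|X-\tX|\le\delta/2$. By Markov's inequality and \eqref{eq:trunc}, the other labels have mass at most
\[
\gamma+48d^2(\log d)\,e^{-2\tau}\le e^{-\tau}.
\]
As long as $\tR\le Ks$, the same argument bounds their mass by $\gamma+48d^2(\log d)\gamma^2\le2\gamma$.

Since speeds are bounded, the last three conditions in \eqref{eq:boot} persist beyond $t_1$. Thus $\tR_{t_1}=r$, the time $t_0$ exists, and (a) holds.

Finally, $\theta(t_1)-\theta(t_0)\le4\log(r/s)\le2\log(1/(bs^2))$. By \eqref{eq:growth}, the direction $\tM/\tR$ moves on $[t_0,t_1]$ by at most $Cbs^2\log(1/(bs^2))+C\eta\le1/K$. With \eqref{eq:m} and $\tR\ge Ks$, this proves (c).
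\end{proof}

\subsection{Escaping tokens follow the mean}

From now on, $z_t=\ip{X_t}u$.

\begin{lemma}\label{lem:state}
Put $p_{t_1}=\max\{1,z_{t_1}/r\}$. There is a set $\cG\subseteq\cT$ with $\PP(\cG^c)\le3\gamma$ such that the following hold at time $t_1$.
\begin{enumerate}
\item[(a)] Labels in $\cG$ with $z<r$ satisfy $|X-X_0|\le\ell$ and $z\ge-C\ell/K$.
\item[(b)] $\PP(z<r/4)\le2e^{-\tau}$.
\item[(c)] $\|(r-z/p)_+\|_q\le Cr/K$, and $\|(\ip Xv/p)_+\|_q\le Cr$ for every unit $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a unit vector $n$ with $\ip nu\ge\frac12$. Put $\chi_t=\ip{X_t}n$ and
\[
\cG_n=(\cT\setminus\cB_{t_0})\cap\{|\chi_0|\le\ell/K\}.
\]
Lemmas~\ref{lem:conc} and~\ref{lem:bulk}(a) give $\PP(\cG_n^c)\le3\gamma$. Labels in $\cG_n$ move by at most $Cr$ up to time $t_0$.

On $[t_0,t_1]$, Lemma~\ref{lem:bulk}(c) gives $\ip{m_t}n\ge|m_t|/3$. Hence
\begin{equation}\label{eq:cone}
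\ip{\proj_x[m_t(x)]}n\ge|m_t(x)|/6\qquad\text{whenever }|\ip xn|\le1/6.
\end{equation}
Until it escapes, a label in $\cG_n$ has $|\chi_t|\le2\ell\le\frac16$. So after $t_0$ it satisfies $\dot\chi\ge\frac16|\dot X|-2|\cY^{\rm esc}(X)|$. With Lemma~\ref{lem:bulk}(b), this yields
\begin{equation}\label{eq:before}
\chi_t\ge\chi_0+\tfrac16|X_t-X_0|-Cr.
\end{equation}
In particular, $\chi\ge\ell/7$ at the time of escape.

Escapes occur only if $\beta>1$. Let $\mathcal O_t=\cG_n\setminus\cI_t$. Where $0\le\chi\le\ell/7$, inequality \eqref{eq:cone} and $G\chi\le\chi$ give
\[
\dot\chi\ge\E'[k(\chi'-\chi);\mathcal O_t]-3e^\beta\gamma.
\]
Since $3e^\beta\gamma T_*\le\ell/56$, Lemma~\ref{lem:min} shows that $\chi_{t_1}\ge\ell/8$ on $\mathcal O_{t_1}$. Together with \eqref{eq:before}, this gives
\begin{equation}\label{eq:neg}
(\chi_{t_1})_-\le|\chi_0|+Cr\qquad\text{on }\cG_n.
\end{equation}

Take $\cG=\cG_u$. Its escaped labels have $z\ge\ell/8\ge r$, so (a) follows from \eqref{eq:neg}. For (b), combine $\PP(\cB_{t_1})\le e^{-\tau}$ with
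\[
\PP(\ip{\tX_{t_1}}u<r/2)\le2e^{2h-dr^2/256}\le e^{-\tau}.
\]

For (c), Lemma~\ref{lem:conc} bounds both $\|\ip{X_0}n\|_q$ and $\|\ip{\tX_{t_1}}u-r\|_q$ by $Cr/K$. The function $r-z/p=(r-z)_+$ is at most $|\ip\tX u-r|+\delta$ outside $\cB_{t_1}$, at most $|z_0|+Cr$ on $\cG$, and at most $2$ everywhere. So its $L^q$ norm is at most
\[
Cr/K+Cr\,e^{-\tau/q}+2(3\gamma)^{1/q}\le Cr/K.
\]
Given $v$, let $n=(2u-v)/|2u-v|$. Then $\ip nu\ge\frac12$ and $\ip Xv\le2z+3\ip Xn_-$. Since $z/p\le r$ and $p\ge1$, the second bound in (c) follows from \eqref{eq:neg} and $\gamma^{1/q}\le r$.
\end{proof}

\subsection{Lagging tokens are captured}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $\Delta=Ke^{5\beta}/r$ and $\gamma_1=3e^\beta\gamma$. Then $t_1+\Delta\le T_*$ and $\gamma_1\Delta\le e^{-\tau}$. We work with labels in the set $\cG$ of Lemma~\ref{lem:state}, and with the operator \eqref{eq:L}. On $\cG$ we have $|\dot X-\cL_tX|\le\gamma_1$.

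Let $p_t$ solve $\dot p=\cL_tp+\gamma_1$, starting from $p_{t_1}$. The linear equation preserves order because $k>0$. So $p\ge\ip Xv$ for every unit $v$, that is, $p\ge1$. Consider the maximal initial part of $[t_1,t_1+\Delta]$ on which
\begin{equation}\label{eq:pboot}
\sup\nolimits_{\cG}p_t\le16/r.
\end{equation}

\emph{Step 1: the moment bounds persist.} Both $\varphi=\ip Xv$ and $\varphi=rp-z$ satisfy $\dot\varphi\le\cL_t\varphi+2\gamma_1$. Thus $\psi=\varphi-2\gamma_1(t-t_1)p$ satisfies $\dot\psi\le\cL_t\psi$. Since $16/r\le q/2$, Lemmas~\ref{lem:moment} and~\ref{lem:state}(c) give
\begin{equation}\label{eq:persist}
\|(\ip{X_t}v/p_t)_+\|_{L^q(\cG)}\le Cr,\qquad\|(r-z_t/p_t)_+\|_{L^q(\cG)}\le Cr/K.
\end{equation}

\emph{Step 2: the force on a token that has barely moved.} Put
\[
F=\E'[kX';\cG],\qquad N=\E'[kp';\cG]\ge e^{-\beta}/2,
\]
so that $\cL_t\varphi=\E'[k\varphi';\cG]-\ip FX\varphi$. Consider a label in $\cG$ with $|X_t-X_0|\le2\ell$. By Lemma~\ref{lem:typical} and Cauchy--Schwarz, $1/N\le Ce^{C\beta\ell}$. The probability density $\pi=kp'/N$ on $\cG$ therefore satisfies
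\[
\|\pi\|_{L^2(\cG)}\le Ce^{C\beta\ell}/r\le e^{q/4}.
\]
Interpolation with $L^1$ gives $\|\pi\|_{L^{q/(q-1)}(\cG)}\le\|\pi\|_{L^2(\cG)}^{2/q}\le2$. Since $F/N=\E'[\pi X'/p';\cG]$, H\"older's inequality and \eqref{eq:persist} yield
\begin{equation}\label{eq:force}
|F|\le CrN,\qquad\ip Fu\ge rN/2.
\end{equation}

\emph{Step 3: the waiting labels.} Now let $\varphi=z-rp/4$. A label \emph{enters} at the first time $t\ge t_1$ when $\varphi\ge0$, and it \emph{waits} until then. Only labels with $z_{t_1}<r/4$ wait. By Lemma~\ref{lem:state}, they have mass at most $2e^{-\tau}$, and they start with $p=1$, $|X-X_0|\le\ell$ and $|\varphi|\le C\ell/K$.

As long as such a label satisfies $-C\ell/K\le\varphi<0$ and $|X-X_0|\le2\ell$, the bounds \eqref{eq:pboot} and \eqref{eq:force} give
\[
\dot\varphi\ge\tfrac14rN-CrN|\varphi|-2\gamma_1\ge\tfrac18rN,\qquad|\dot X|\le CrN,\qquad\dot p\le CN.
\]
Hence $\int rN\ud t\le C\ell/K$. The label thus moves by less than $\ell$, so both conditions persist until it enters. It also keeps $p\le1+C\ell/(Kr)\le8/r$. By the two lower bounds on $N$, it waits for a time at most $\min\{e^{\tau/8},\Delta/2\}$.

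\emph{Step 4: the entered labels.} Let $\chi=z/p\in[-1,1]$. Then
\[
p\,\dot\chi\ge\E'[kp'(\chi'-\chi);\cG]-2\gamma_1.
\]
If $\chi\le r/4$ and the primed label is waiting, then $p'(\chi'-\chi)\ge\varphi'\ge-1$. Waiting labels satisfy $|X'-X_0'|\le2\ell$. So by \eqref{eq:k0} and Cauchy--Schwarz,
\[
\E'[k;\text{waiting}]\le Ce^{C\beta\ell-\tau/2},
\]
uniformly in the unprimed label. This term vanishes after time $t_1+e^{\tau/8}$.

Lemma~\ref{lem:min} therefore applies with $\chi_*=r/4$ and $\int J\le e^{-\tau/4}+2e^{-\tau}\le r/8$. It gives $z\ge rp/8$ for every entered label. In particular, $p\le8/r$ on all of $\cG$, and \eqref{eq:pboot} holds up to time $t_1+\Delta$.

\emph{Step 5: conclusion.} On $[t_1+\Delta/2,t_1+\Delta]$, every label in $\cG$ has $z\ge r/8$. By \eqref{eq:M},
\[
\frac{\mathrm d}{\mathrm dt}\ip{M_t}u\ge\frac r8e^{-\beta}V_t-C\gamma_1.
\]
The integral of the left side is at most $2$. So at some time $T$ in this interval,
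\[
V_T\le\frac{48e^\beta}{r\Delta}=\frac{48}Ke^{-4\beta}\le10^{-6}e^{-4\beta}.
\]
Finally, $T\le Ce^\beta\log(1/R_0)+K^3e^{6\beta}$.
\end{proof}

\section{Mass trapped at both poles: Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

We take $C_1$ large, and then $d_0$ large. The idea is to send two rare groups of tokens towards opposite poles before the bulk has time to move.

\subsection{The initial density}

Set
\begin{gather*}
a=\frac1{200}\sqrt{\frac hd},\qquad\varepsilon=\frac\beta{d-2},\\
\zeta_0=40a+\frac{4\log d}{\beta a},\qquad\zeta_1=\min\Big\{\frac12,\frac a{4\varepsilon}\Big\},\qquad\nu=e^{-\beta\zeta_1^2/4}.
\end{gather*}
We have $a\ge d^{-2/5}/200$ and $\varepsilon\le2C_1d^{-2/5}\log^2d$, so $1/\zeta_1=O(\log^2d)$. Also $\beta_*\ge\sqrt{d/h}$. Treating the cases $\zeta_1=\frac12$ and $a<2\varepsilon$ separately, we obtain for large $d$
\begin{equation}\label{eq:expar}
\zeta_0\le\tfrac14,\qquad4\varepsilon\le\zeta_1,\qquad32a\le\zeta_1^2,\qquad\beta\zeta_1^2\ge100\log d.
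\end{equation}
Moreover,
\begin{equation}\label{eq:cost}
2d\zeta_0^2\le\frac h6+\frac{Cd^2\log^2d}{\beta^2h}\le\frac{2h}3+\frac{\beta\zeta_1^2}4.
\end{equation}
Indeed, if $\beta_*=d/h$, the term containing $\log^2d$ is at most $h/2$. If $\beta_*=(d^2/h)^{1/3}$, then $\beta_*\ge d/h^2$ because $h\ge d^{1/5}$. That term is then at most $(C/C_1)\min\{\beta,hd/\beta\}\le\beta\zeta_1^2/4$.

Let $z=x_1$, $B=\{2a\le z\le3a\}$ and $Q=\{z\ge\zeta_0\}$. Let $\mu_0$ be the mixture of the uniform laws on $B$, $-B$, $Q$ and $-Q$ with weights $\frac34-\nu$, $\frac14-\nu$, $\nu$ and $\nu$. Then $R_0\ge a$.

For large $d$, the density of $z$ under $\sigma$ is at least $e^{-dz^2}$ on $[-\frac12,\frac12]$. Hence $\sigma(B)\ge ae^{-9da^2}$ and $\sigma(Q)\ge ae^{-4d\zeta_0^2}$. By \eqref{eq:cost},
\[
\|f_0\|_{L^2(\sigma)}\le a^{-1/2}\big(e^{5da^2}+2\nu e^{2d\zeta_0^2}\big)\le3a^{-1/2}e^{2h/3}\le e^h.
\]
Thus $f_0\in\mathcal F_{d,h}$.

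\subsection{The dynamics of the latitude}

The solution is invariant under orthogonal maps that fix the first axis. So $z$ follows a scalar flow, which preserves order. Let $\omega$ be a coordinate of a uniform point of $\mathbb S^{d-2}$, and let $\Psi(\lambda)=\log\E e^{\lambda\omega}$. Integration by parts gives $(d-2)\E[\omega e^{\lambda\omega}]=\lambda\E[(1-\omega^2)e^{\lambda\omega}]$. Therefore $0\le\Psi'(\lambda)\le\lambda/(d-2)$ for $\lambda\ge0$.

Average \eqref{eq:mf} over each parallel, and rescale time by the constant $e^{\Psi(\beta)}$. This gives
\begin{equation}\label{eq:lat}
\dot z=(1-z^2)\int\kappa\,(z'-\vartheta z)\ud\mu_t,
\end{equation}
where, with $\lambda=\beta\sqrt{(1-z^2)(1-z'^2)}$,
\[
\kappa=e^{\beta zz'+\Psi(\lambda)-\Psi(\beta)},\qquad\vartheta=\Psi'(\lambda)\sqrt{\frac{1-z'^2}{1-z^2}}.
\]
The bound on $\Psi'$ implies
\[
0\le\vartheta\le\varepsilon,\qquad e^{\beta zz'-\beta\varepsilon\max\{z^2,z'^2\}}\le\kappa\le e^{\beta zz'}.
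\]
At a latitude $z>0$, only tokens with $z'<\varepsilon z$ contribute negatively to the integral in \eqref{eq:lat}. Their total contribution is at least $-2e^{\beta\varepsilon z^2}$.

As long as the tokens from $\pm B$ satisfy $a\le|z|\le4a$, their speed in \eqref{eq:lat} is at most
\[
8ae^{16\beta a^2}+4\nu e^{4\beta a}\le9ae^{16\beta a^2},
\]
by \eqref{eq:expar}. So they remain in that region until $t_*=e^{-16\beta a^2}/9$.

Let $\zeta(t)$ be the trajectory starting at $\zeta_0$. All tokens from $Q$ stay above it. Suppose that $t\le t_*$ and $\zeta_0\le\zeta\le\zeta_1$, so that $\varepsilon\zeta\le a/4$. The tokens from $B$ have mass at least $\frac15$, and they satisfy $z'-\vartheta\zeta\ge a/2$ and $\kappa\ge e^{3\beta a\zeta/4}$. Since $e^{\beta a\zeta_0/2}=d^2e^{20\beta a^2}$, we get
\[
\dot\zeta\ge\tfrac34e^{\beta a\zeta/4}\Big(\frac a{10}e^{\beta a\zeta/2}-2\Big)\ge\frac1{t_*}.
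\]
Hence $\zeta\ge\zeta_1$ at some time before $t_*$.

At any time when $\zeta=\zeta_1$, the tokens from $Q$ satisfy $z'-\vartheta\zeta\ge\zeta_1/2$ and $\kappa\ge e^{\beta\zeta_1^2/2}$, by \eqref{eq:expar}. The integral in \eqref{eq:lat} is then at least
\[
\tfrac12\zeta_1e^{\beta\zeta_1^2/4}-2e^{\beta\zeta_1^2/8}>0.
\]
Thus $\zeta(t)\ge\zeta_1$ for all $t\ge t_*$. The tokens from $-B$ also have mass at least $\frac15$, so the same argument applies to $-Q$. Each of the caps $\{\pm z\ge\zeta_1\}$ therefore carries mass at least $\nu$ for all $t\ge t_*$, and $\mu_t$ does not converge to a point mass. \qed

\end{document}
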